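\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rr}{\mathbf r}
\newcommand{\DD}{\mathcal D}
\newcommand{\eps}{\epsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\setlist[enumerate]{label=\textup{(\alph*)},itemsep=2pt}

\title{A uniformity principle for service location flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier with a fixed budget of service radii can ask many customers to walk a little or a few to walk farther. We prove a uniformity principle for this choice when addresses are independent and uniform in the unit square and radii are set independently of them. Any random routing plan that is feasible for independent radii $R$ can be reproduced, with the same law, when every radius is replaced by its mean. The reproduction is exact if routes cross the square before serving. For arbitrary routes from a depot, it misses an expected fraction at most $\pi\Var(R)$ of the customers. For $n$ prescribed radii, the expected length of a shortest tour is Schur-convex up to an additive absolute constant, for every $n$ and every budget. In spatial matching, by contrast, concentration wins at small budgets.

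We then treat the dynamic traveling repairman problem as the load $\rho$ tends to one and the mean radius $b$ tends to zero, with piecewise constant demand density. We determine the asymptotically optimal mean system time among policies that choose batches and radii from increasingly fine zones rather than exact addresses. One radius per batch suffices, with mean proportional to the demand density to the power $-1/3$. When $b\gg1-\rho$, no admissible policy with independent radii does better. Optimality among all online policies remains open when $b=O(1-\rho)$.
\end{abstract}

\section{Introduction}

A carrier that rewards customers for collecting parcels away from home must decide whom to ask and how far to send them. It can ask everyone to walk up to fifty meters, or one customer in ten to walk up to five hundred. The two offers buy the same total distance. The second buys ten times the total area, and it may let the driver skip some streets altogether.

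Cachon, Cetin, and Yu~\cite{CCY} model this \emph{service location flexibility} by allowing service anywhere within a radius $r$ of an address. In the dynamic traveling repairman problem with load $\rho$, they show that a common radius lowers the order of the optimal mean system time exactly when $r\gg1-\rho$. They end with two questions. Should a budget on the sum of the radii be spread or concentrated? How should radii differ between dense and sparse neighborhoods? In spatial matching, the first question has no single answer: concentration wins at small budgets and uniformity wins at large ones~\cite{AY}.

Two simple vehicles suggest why routing might be different. A parked vehicle reaches a random customer with probability $\pi r^2$. This is convex in $r$ and favors concentration. A vehicle that drives across the square reaches the customer with probability about $2r$, and overlaps between its passes make the probability concave. An optimized route, however, changes with the radii, and optimization need not preserve concavity. Our starting observation is that the union of \emph{any family} of routes across the square has the same concavity as a single route. We can therefore apply the geometry to all of the planner's options at once.

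In this paper, we use this observation to prove a uniformity principle that does not depend on the routing objective. Take independent uniform addresses, independent radii, and any rule that produces feasible routes. If the radii are made more uniform, there is a rule that produces routes with the same law and reaches each customer after no more travel. This holds exactly when routes cross the square before serving. For arbitrary routes from a depot, it holds apart from a small fraction of customers, which we bound sharply (Theorem~\ref{thm:principle}).

For the shortest tour through $n$ disks with uniform centers, we obtain a comparison with no condition on the route. Making the vector of radii more uniform never raises the expected length by more than an absolute constant. When radii are of order $n^{-1/2}$, the spacing between customers, concentrating the budget on a fixed fraction of them lengthens the tour by a constant factor (Theorem~\ref{thm:tour}). The reversal found in matching does not occur.

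In dynamic routing, the principle holds at every load for policies that choose a batch before looking at its addresses and radii and then cross the square. It extends to all admissible policies, apart from the same small fraction of customers, if the carrier with the more uniform radii has advance notice of demand (Theorem~\ref{thm:dynamic}). Finally, we solve the allocation problem in heavy traffic, with a vanishing mean radius $b$, for policies that choose batches and radii from zone information. It is optimal to give the demands in a batch a common radius. A neighborhood with eight times the demand density should receive half the mean radius (Theorem~\ref{thm:heavy}). When $b\gg1-\rho$, the resulting system time is also optimal among all admissible policies with independent radii. When $b=O(1-\rho)$, we do not settle the problem for online policies that use exact addresses to decide whom to postpone.

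\subsection{Related Literature}

The question comes from dynamic vehicle routing and flexibility design. The proofs draw on random Euclidean optimization and the geometry of parallel sets.

\paragraph{Dynamic vehicle routing.}
Bertsimas and van Ryzin~\cite{BvR91} introduced the model and analyzed policies that collect demands by zone and serve each batch on a shortest tour. For a demand density $f$, they obtained policies whose mean system time is proportional to $(\int f^{2/3})^3$~\cite{BvR93}. Pavone, Frazzoli, and Bullo~\cite{PFB} developed adaptive batch policies. These papers have no service radius, and \cite{CCY} has a single radius and determines the order of the optimum. Our heavy-traffic policy follows the zone construction of \cite{BvR91,BvR93}. Our lower bound for unrestricted policies refines the argument in \cite{CCY}, which compares recent arrivals with the area swept by the vehicle.

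\paragraph{Flexibility design.}
Ameen, Sentenac, and Yu~\cite{ASY} proved a uniformity principle for spatial matching under a budget on total service \emph{volume}. We borrow their term and their strategy of proving diminishing returns for one added agent. Ameen and Yu~\cite{AY} showed that the principle fails under a budget on total \emph{radius} in two or more dimensions. The radius budget is the one posed in \cite{CCY} and studied here. We know of no earlier ordering of radius allocations for an optimized routing problem.

\paragraph{Traveling salesperson problem with neighborhoods.}
Beardwood, Halton, and Hammersley~\cite{BHH} found the asymptotic length of a tour through random points. Carlsson et al.~\cite{Carlsson} bound tour lengths for random neighborhoods. Fan~\cite{Fan} proves a limit theorem for a common radius in the rectilinear metric and identifies its sparse and dense limits. We use the boundary functional method of Redmond and Yukich~\cite{RY}. The bounded error in Theorem~\ref{thm:tour} extends an estimate of Rhee~\cite{Rhee} from points to disks of arbitrary radii.

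\paragraph{Parallel sets and couplings.}
The concavity of the area near a connected planar set is classical. It goes back to Fiala~\cite{Fiala} and Sz.-Nagy~\cite{Nagy}, and we use the form given by Fradelizi and Marsiglietti~\cite{FM}. We combine it with Strassen's coupling theorem~\cite{Strassen}. The resulting comparison holds for all objectives at once, in the spirit of Blackwell's comparison of experiments~\cite{Blackwell}.

\subsection{Notation and paper organization}
We write $g\asymp h$ if $g/h$ is bounded above and away from zero, and $g\sim h$ if $g/h\to1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\delta_b$ is the point mass at $b$. Section~\ref{sec:results} gives the model and the four theorems. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} describes what remains open.

\section{Main Results}\label{sec:results}

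\subsection{Model setup}
Let $\Omega=[0,1]^2$. A demand has an address $X\in\Omega$ and a service radius $R\ge0$. It can be served at any point of $\Omega$ in the closed disk with center $X$ and radius $R$. Addresses are independent. They are uniform except in Section~\ref{sec:heavy}.

All radius laws have finite mean. A law $\mu'$ is \emph{more uniform} than $\mu$ if they have the same mean and $\int g\dd\mu'\le\int g\dd\mu$ for every convex $g$. In particular, $\delta_b$ is more uniform than every law with mean $b$. A vector $\rr'$ is more uniform than $\rr$ if their empirical laws are so ordered, or equivalently if $\rr$ majorizes $\rr'$. A subset of $\Omega$ is \emph{crossing} if it is compact, connected, and meets two opposite sides.

The dynamic model is that of \cite{CCY}, with individual radii. Demands arrive in a Poisson process of rate $\lambda$, and one vehicle moves at unit speed. Its $j$th on-site service lasts $S_j$. These durations are i.i.d.\ and independent of the demands, with mean $\bar s$ and finite variance, and $\rho=\lambda\bar s<1$. At each \emph{assignment}, the vehicle selects a batch of waiting demands and fixes a route to serve them. Between assignments it may wait or relocate. An \emph{admissible} policy uses only past observations and independent randomization. The system starts empty, and $N(t)$ is the number of outstanding demands. We measure mean system time through Little's law:
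\[
 T=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E N(s)\dd s .
\]

\subsection{The uniformity principle}
In the first theorem, $A_i$ stands for the part of the route on which demand $i$ may be served. The variable $W$ takes values in a Polish space and holds any other data, such as parcel sizes or arrival times.

\begin{theorem}[Uniformity principle]\label{thm:principle}
Let $W$, uniform addresses $X_1,\dots,X_n$, and radii $R_1,\dots,R_n$ with laws $\mu_1,\dots,\mu_n$ be independent. Let $A_1,\dots,A_n$ be random compact connected subsets of $\Omega$, depending on these variables in any way, with $\dist(X_i,A_i)\le R_i$. Let $\mu_i'$ be more uniform than $\mu_i$ for each $i$. On an extension of the probability space, there are uniform addresses $X_i'$ and radii $R_i'$ with laws $\mu_i'$, all independent of each other and of $W$, with the following properties.
\begin{enumerate}
\item If every $A_i$ is crossing, then $\dist(X_i',A_i)\le R_i'$ for all $i$ almost surely.
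\item If instead every $A_i$ contains a point determined by $W$ and $(X_j,R_j)_{j<i}$, such as a depot, and the laws have finite variance, then
\[
 \Pp\bigl(\dist(X_i',A_i)>R_i'\bigr)\le\pi\bigl(\Var\mu_i-\Var\mu_i'\bigr).
\]
\end{enumerate}
Conversely, let $n=1$ and let $\mu_1,\mu_1'$ be laws on $[0,1]$ with equal means. If the conclusion of \textup{(a)} holds for every crossing $A_1$ as above, then $\mu_1'$ is more uniform than $\mu_1$.
\end{theorem}

\begin{remark}[Any objective]
A carrier that observes $(X',R',W)$ can draw its plan from the conditional law given those data. The plan then has its original law. For example, consider a fleet based at a depot, and let $A_i$ be the path from the depot to the service point of demand $i$. Route lengths are unchanged. Apart from the exceptions in (b), each demand stays on its vehicle and is reached after no more travel. In a city ten kilometers wide, with radii whose standard deviation is one hundred meters, the exceptions are about three customers in ten thousand.
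\end{remark}

\begin{remark}[Sharpness]
Suppose radii are at most $1/2$ and the vehicle stays at the center of the square whenever the demand's disk contains it. This happens with probability $\pi\E R^2$, and the new radii can match it only with probability $\pi\E R'^2$. Thus the bound in (b) is attained. The analogue of (a) fails in three dimensions, where the volume near a line is quadratic in the radius.
\end{remark}

\subsection{Shortest tours}
For $\rr\in[0,\infty)^n$, let $L(\rr)$ be the expected length of a shortest closed tour in $\Omega$ that meets $n$ disks with independent uniform centers and radii $r_1,\dots,r_n$. Let $\beta=\lim_n L(0,\dots,0)/\sqrt n$ be the constant of \cite{BHH}.

\begin{theorem}[Uniform radii give the shortest tours]\label{thm:tour}
There is an absolute constant $C$ such that the following hold for every $n\ge1$.
\begin{enumerate}
\item If $\rr'$ is more uniform than $\rr$, then $L(\rr')\le L(\rr)+C$.
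\item For each $M\ge1$ there is $\kappa_M>0$, independent of $n$, such that if also $\max_i r_i\le M/\sqrt n$, then
\[
 L(\rr)-L(\rr')\ge\kappa_M\sqrt n\,\Bigl(\sum_i r_i^2-\sum_i r_i'^{\,2}\Bigr)-C .
\]
\item For every $b\ge0$, we have $|L(b,\dots,b)-\sqrt n\,\psi(b\sqrt n)|\le C$. The function $\psi$ is positive, nonincreasing, and $2$-Lipschitz, with $\psi(0)=\beta$ and $u\psi(u)\to1/2$ as $u\to\infty$.
\end{enumerate}
\end{theorem}

For example, let the mean radius be $\theta/\sqrt n$ and give the whole budget to a fraction $p<1$ of the customers in equal shares. The difference of sums in (b) is $\theta^2(1/p-1)$. For every fixed $\theta>0$, however small, concentration therefore costs a positive fraction of the tour length as $n\to\infty$.

\subsection{Dynamic routing at every load}
Here radii are i.i.d., independent of everything else, and revealed on arrival. A \emph{batch policy} makes no use of a demand's address or radius until it has chosen to include that demand in an assignment. The route may then depend on these data in any way. Examples are the fixed batch policy of \cite{BvR91} and the fixed-direction policies of \cite{CCY}. A policy is \emph{crossing} if each route touches two opposite sides of the square before its first service. Adding two units of travel makes any route crossing.

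\begin{theorem}[Pathwise comparison of system times]\label{thm:dynamic}
Let $\mu'$ be more uniform than $\mu$, and fix any load.
\begin{enumerate}
\item For every crossing batch policy under $\mu$, there is a batch policy under $\mu'$ and a coupling in which the two vehicles drive the same routes and $N'(t)\le N(t)$ for all $t$. In particular, $T'\le T$.
\item Suppose $\mu$ has finite variance. Stop arrivals after the $n$th demand, and take any admissible policy under $\mu$ that serves all $n$. A carrier under $\mu'$ that knows all arrival times, addresses, radii, and service durations in advance can follow a path with the same law. It turns each demand away with probability at most $\pi(\Var\mu-\Var\mu')$. Under a coupling, the total system time of the other demands is almost surely at most the original total. If the original policy is crossing, no demand is turned away.
\end{enumerate}
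\end{theorem}

\subsection{Optimal allocation in heavy traffic}\label{sec:heavy}
We now let the carrier choose the radii. Addresses have a fixed density $f>0$ that is constant on each cell of a $k_0\times k_0$ grid. We call these cells \emph{districts} and set
\[
 G=\int_\Omega f(x)^{2/3}\dd x .
\]
For a multiple $k$ of $k_0$, the \emph{zones} are the cells of the $k\times k$ grid. A \emph{zone policy} sees only the arrival time and zone of an unassigned demand. It chooses each batch and the radii in it, then observes the exact addresses and chooses a route. It may adapt radii to congestion, sort demands by radius, and combine zones in one batch. It has \emph{budget} $b>0$ if the expected sum of the radii assigned by time $t$ is at most $b\lambda t+o(t)$. Let $T_k$ be the infimum of $T$ over zone policies with budget $b$.

Let $\check\psi$ be the greatest convex minorant of $\psi$. Define $n_*$ and $T^\circ$ by
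\begin{equation}\label{eq:nstar}
 \lambda\,\check\psi(b\sqrt{n_*})=(1-\rho)\sqrt{n_*},
 \qquad T^\circ=\frac{G^3n_*}{2\lambda}.
\end{equation}
As $\rho\to1$, we assume that $\lambda$ stays bounded above and away from zero and that $\E S_1^2$ stays bounded.

\begin{theorem}[Optimal allocation of a radius budget]\label{thm:heavy}
Let $\rho\to1$ and $b\to0$, at any relative rates.
\begin{enumerate}
\item There is a constant $C_f$, depending only on $f$ and $k_0$, such that for every fixed $k$,
\[
 1\le\liminf\frac{T_k}{T^\circ}\le\limsup\frac{T_k}{T^\circ}\le1+\frac{C_f}{k^2}.
\]
The upper bound is attained by policies that give all demands in a batch the same radius and announce it on arrival. The mean radius at $x$ is $b\,f(x)^{-1/3}/G$, and each district uses at most two radii.
\item Suppose $b\asymp1-\rho$. Let the radii be drawn on arrival as $b\xi_1,b\xi_2,\dots$, where the $\xi_i$ are i.i.d., independent of the demands, with a fixed nonconstant law of mean one. There is $c>0$, independent of $k$, such that zone policies with these radii satisfy $\liminf T/T^\circ\ge1+c$.
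\item Suppose $b/(1-\rho)\to\infty$. Then $T^\circ\sim G^3/[4b(1-\rho)]$, and the fixed radii $b\,f(x)^{-1/3}/G$ attain the upper bound in \textup{(a)}. If radii are drawn independently on arrival, from laws that depend only on the district and have overall mean at most $b$, then all admissible policies satisfy $\liminf T/T^\circ\ge1$.
\end{enumerate}
\end{theorem}

\begin{remark}[Reading the formula]
For uniform demand, $n_*$ is the number of arrivals between visits to a location. Equation~\eqref{eq:nstar} equates the travel they require with the time left over from service. When $b/(1-\rho)\to0$, it gives $T^\circ\sim\beta^2\lambda G^3/[2(1-\rho)^2]$, the value attained without flexibility in \cite{BvR93}. The cube-root rule for the radii is the same at every budget. The second radius in (a) is needed only where $\psi\ne\check\psi$, and it is used on different batches. We do not know whether $\psi$ is convex.
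\end{remark}

\section{Analysis}\label{sec:analysis}

Section~\ref{sec:props} establishes three propositions. The first is geometric and leads to Theorems~\ref{thm:principle} and~\ref{thm:dynamic}. The second compares a finite tour with a Poisson limit, and the third shows that this limit decreases as the radii become more uniform. Together they give Theorem~\ref{thm:tour} and the travel bounds for Theorem~\ref{thm:heavy}.

We use three standard estimates. The $s$-neighborhood of a compact connected planar set of length $\ell$ has area at most $2s\ell+\pi s^2$ (the tube bound~\cite{MT}). Any $n$ points in $\Omega$ lie on a tour of length at most $C\sqrt n$~\cite{Few}. A random walk reflected at zero, started at zero, whose i.i.d.\ steps have mean $-a<0$ and variance $v$, has mean at most $v/(2a)$ at all times~\cite{Kingman}.

\subsection{Uncovered area and the cost of one more demand}\label{sec:props}

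For a square $Q$ and a nonempty compact set $A\subset Q$, let
\[
 F_A(s)=\area\{x\in Q:\dist(x,A)>s\}.
\]

\begin{proposition}[Convexity of uncovered area]\label{prop:area}
\leavevmode
\begin{enumerate}
\item Let $A$ contain $\partial Q$ and have at most $p+1$ components. Suppose $h\ge0$ components of $Q\setminus A$ each contain a point at distance more than $s_0$ from $A$. Then $F_A(s)+\pi(p-h)s^2$ is convex on $[0,s_0]$.
\item Let $Q=\Omega$. If $A$ is a union of crossing sets, then $F_A$ is convex on $[0,\infty)$. If $A$ is connected, then $F_A(s)+\pi s^2$ is convex on $[0,\infty)$.
\end{enumerate}
\end{proposition}

It is convenient to make travel along the boundary free. A \emph{network} in $Q$ is a finite multigraph, drawn in $Q$ with straight edges, in which every component meets $\partial Q$ and every vertex off $\partial Q$ has even degree. It \emph{serves} a disk if the disk meets the network or $\partial Q$. For a finite family $\DD$ of disks centered in $Q$, let $B_Q(\DD)$ be the least length of a network serving them. The minimum is attained, since a network splits into paths between boundary points, and these can be shortcut to have one interior vertex per disk.

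We use three operations. First, a doubled segment attaches any point to a network or to $\partial Q$. Second, if $Q$ has side $t$, adding $\partial Q$ and a second copy of alternate arcs between the odd vertices turns a network into a closed tour, at a cost of at most $8t$. Third, the part of a network inside a subsquare is a network there. It serves the disks centered in that subsquare, because each of them either meets its boundary or lies in its interior. If $Q$ is divided into subsquares $Q_j$ of side $t$, and $\DD_j$ consists of the disks centered in $Q_j$, it follows that
\begin{equation}\label{eq:subadd}
 \sum_jB_{Q_j}(\DD_j)\le B_Q(\DD)\le\sum_j\bigl(B_{Q_j}(\DD_j)+8t\bigr).
\end{equation}
Also, the length of a shortest closed tour in $\Omega$ lies between $B_\Omega-1$ and $B_\Omega+8$.

For a finite measure $\nu$ on $[0,\infty)$, let $\mathcal B_t(\nu)$ be the mean of $B_{[0,t]^2}$ for a Poisson process of disks with intensity $\mathrm dx\otimes\nu$.

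\begin{proposition}[Poisson limit with bounded error]\label{prop:limit}
The limit $\Lambda(\nu)=\lim_{t\to\infty}\mathcal B_t(\nu)/t^2$ exists, and for every $t>0$,
\begin{equation}\label{eq:sandwich}
 \mathcal B_t(\nu)\le t^2\Lambda(\nu)\le\mathcal B_t(\nu)+8t .
\end{equation}
Let $\DD$ consist of $n$ disks with independent uniform centers in $\Omega$ and radii $\rr$. Let $\mu_\rr$ be the empirical law of $\sqrt n\,r_1,\dots,\sqrt n\,r_n$. Then, for an absolute constant $C$,
\begin{equation}\label{eq:depoisson}
 \bigl|\E B_\Omega(\DD)-\sqrt n\,\Lambda(\mu_\rr)\bigr|\le C .
\end{equation}
\end{proposition}

Let $g_M(s)=s^2$ for $s\le M$ and $g_M(s)=2Ms-M^2$ for $s>M$. This function is convex and continuously differentiable.

\begin{proposition}[Strict gain from uniformity]\label{prop:strict}
For each $M\ge1$ there is $\kappa_M>0$ with the following property. If the probability law $\mu'$ is more uniform than $\mu$ and their mean is at most $M$, then
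\[
 \Lambda(\mu)-\Lambda(\mu')\ge\kappa_M\int g_M\dd(\mu-\mu')\ge0 .
\]
\end{proposition}

\subsubsection{Proof of Proposition~\ref*{prop:area}}
Write $A^s$ for the closed $s$-neighborhood of $A$ in the plane. We use Fiala's inequality as stated in \cite[proof of Theorem~3.2]{FM}. For a finite set $P$, the function $\area(P^s)$ is smooth in $s>0$ except at finitely many points, where its derivative can only jump down. Elsewhere its second derivative is at most $2\pi$ times the difference between the number of components of $P^s$ and the number of its holes.

For (a), choose a finite $P\subset A$ with $A\subset P^\delta$. For $\delta\le s\le s_0$, the set $P^s$ contains $A$ and each of its disks meets $A$. It therefore has at most $p+1$ components and at least $h$ holes. Hence $\area(P^s)-\pi(p+1-h)s^2$ is concave on $[\delta,s_0]$. We have $A^{s-\delta}\subset P^s\subset A^s$, and $\area(A^s)$ is continuous on $[0,\infty)$~\cite[Proposition~2.1]{FM}. Letting $\delta\to0$ gives the same concavity for $A$ on $[0,s_0]$. Since $\partial Q\subset A$,
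\[
 \area(A^s)=\area(Q)+s\operatorname{perimeter}(Q)+\pi s^2-F_A(s),
\]
which proves (a).

For (b), reflect $A$ repeatedly in the integer grid lines to fill $[0,j]^2$, and add the boundary of this large square. Call the result $\widetilde A$. Folding the large square onto $\Omega$ does not increase distances, so the reflected copy nearest to a point is the one in its own cell. Adding the boundary reduces the uncovered area by at most $4js$. Thus $F_{\widetilde A}(s)/j^2\to F_A(s)$. The copies of a crossing set join along each row or each column and reach the boundary. In the first case, then, $\widetilde A$ is connected. In the second, it has at most $j^2+1$ components. Apply (a) with $h=0$, divide by $j^2$, and let $j\to\infty$.\qed

\subsubsection{Proof of Proposition~\ref*{prop:limit}}
By \eqref{eq:subadd}, $j^2\mathcal B_t\le\mathcal B_{jt}\le j^2(\mathcal B_t+8t)$ for every integer $j\ge1$. Restriction shows that $\mathcal B_t$ is nondecreasing in $t$. Hence the lower and upper limits of $\mathcal B_s/s^2$ lie in $[\mathcal B_t/t^2,\ \mathcal B_t/t^2+8/t]$ for every $t$. This proves that the limit exists and satisfies \eqref{eq:sandwich}.

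Dilating the plane gives the scaling relation
\begin{equation}\label{eq:scaling}
 \Lambda(a\nu)=\sqrt a\,\Lambda(\nu_a),
\end{equation}
where $\nu_a$ is the image of $\nu$ under multiplication by $\sqrt a$. Larger disks are cheaper to serve, so $\Lambda(a\nu)\le\sqrt a\,\Lambda(\nu)$ for $a\ge1$, with the reverse inequality for $a\le1$.

We now prove \eqref{eq:depoisson}. Sort the radii so that $r_1\le\dots\le r_n$, and put $\nu=\sum_i\delta_{r_i}$. By \eqref{eq:scaling}, $\Lambda(\nu)=\sqrt n\,\Lambda(\mu_\rr)$. Let $q$ be the largest index with $r_q\le q^{-1/2}$, or zero if there is none. In a square of side $t=(q+1)^{-1/2}$, every Poisson disk with index above $q$ meets the boundary. The others have expected number at most one and cost at most $t$ each. Therefore \eqref{eq:sandwich} gives
\begin{equation}\label{eq:size}
 \Lambda(\nu)\le9\sqrt{q+1}.
\end{equation}
If $q=0$, then $B_\Omega(\DD)=0$ and we are done. Otherwise, set $\eta=1/(2\sqrt q)$.

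Let $\DD^\pm$ be Poisson families in $\Omega$ with $N_i^\pm$ disks of index $i$ and radius $r_i$, where the counts are independent with mean $1\pm\eta$. Match the disks of $\DD$ greedily, in increasing order, to distinct disks of $\DD^+$ with no larger index. Match the disks of $\DD^-$ to those of $\DD$ in the same way. The numbers that fail to find a partner are
\[
 D^+=\max_{0\le j\le n}\sum_{i\le j}(1-N_i^+),\qquad
 D^-=\max_{0\le j\le n}\sum_{i\le j}(N_i^--1).
\]
Raising $1+\eta$ to either partial sum gives a supermartingale, because $(1+\eta)e^{-\eta}\le1$ and $e^{(1-\eta)\eta}\le1+\eta$. Thus $\Pp(D^\pm\ge x)\le(1+\eta)^{-x}$, and $\E(D^\pm)^2\le Cq$.

In each comparison, give matched disks the same center and choose all other centers independently. Call the family supplying the smaller disks the host. An optimal network for the host serves every matched disk of the other family. Let $d(x)$ be the distance from $x$ to the nearest point that is either on $\partial\Omega$ or the center of a host disk with index at most $q$. For both hosts, $\Pp(d(x)>s)\le e^{-\pi qs^2}$. An unmatched disk centered at $x$ can be attached at cost at most $2(d(x)+q^{-1/2})$, which has second moment at most $C/q$. By Cauchy--Schwarz, the expected cost of attaching all unmatched disks is at most $C$. Consequently,
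\[
 \mathcal B_1((1-\eta)\nu)-C\le\E B_\Omega(\DD)\le\mathcal B_1((1+\eta)\nu)+C .
\]
By \eqref{eq:sandwich} and \eqref{eq:scaling}, the left side is at least $(1-\eta)\Lambda(\nu)-C$ and the right side is at most $(1+\eta)\Lambda(\nu)+C$. Finally, $\eta\Lambda(\nu)\le C$ by \eqref{eq:size}.\qed

\subsubsection{Proof of Proposition~\ref*{prop:strict}}
We first show that the mean cost of adding a disk is convex in its radius. Fix a family $\DD$ in a square $Q$. For a point $y\in Q$, viewed as a disk of radius zero, define
\[
 I(y)=B_Q(\DD\cup\{y\})-B_Q(\DD),\qquad A_t=\{y\in Q:I(y)\le t\}.
\]
The function $I$ is nonnegative, $2$-Lipschitz, and zero on $\partial Q$. The set $A_t$ is connected. Indeed, if $y\in A_t\setminus\partial Q$, an optimal network for $\DD\cup\{y\}$ joins $y$ to $\partial Q$, and every point on that network also belongs to $A_t$.

The cost of adding a disk is the minimum of $I$ over that disk. Integrating over its center gives
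\[
 \phi(s):=\int_Q\ \min_{y\in Q,\ |y-x|\le s}I(y)\dd x=\int_0^\infty F_{A_t}(s)\dd t .
\]
Each $F_{A_t}$ is convex by Proposition~\ref{prop:area}(a), so $\phi$ is convex.

To make the convexity strict, we count holes in $A_t$. Set $w=\lceil100(M+1)\rceil$ and $K=41w$. Let $Q$ have side $jK$, divide it into boxes of side $K$, and consider the $(j-2)^2$ boxes that avoid $\partial Q$. Call a box \emph{good} if $I\le4M+4$ on its boundary and $I\ge9M+9$ somewhere inside. For $4M+4\le t\le4M+5$, each good box contains its own component of $Q\setminus A_t$. That component has a point at distance more than $M$ from $A_t$, since $I$ is $2$-Lipschitz. If there are $h$ good boxes, Proposition~\ref{prop:area}(a) therefore shows that
\begin{equation}\label{eq:strong}
 \phi-\pi h\,g_M\quad\text{is convex on }[0,\infty).
\end{equation}

Now let $\DD$ be Poisson with unit spatial intensity and a radius law of mean at most $M$. We claim that each box is good with probability at least $(2e)^{-K^2}$. Divide the box into unit cells. Call the $4K-4$ cells along its boundary \emph{ring cells}. Mark and number the $1600$ cells whose lower-left corners have coordinates $(iw,i'w)$ within the box, where $1\le i,i'\le40$. Let $E_l$ be the event that each ring cell and each of the first $l$ marked cells contains exactly one center, that these disks have radius at most $2M$, and that the box contains no other centers. A radius is at most $2M$ with probability at least $1/2$, so $\Pp(E_l)\ge(2e)^{-K^2}$.

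Couple the conditional configurations $\DD_0\subset\dots\subset\DD_{1600}$ given these events by adding the marked disks one at a time. In each configuration, the ring disks ensure that $I\le2(\sqrt2+2M)\le4M+4$ on the boundary of the box.

Take an optimal network for $\DD_{1600}$. It comes within $2M+2\le w/4$ of each marked corner. By connectivity and parity, it has length at least $w/2$ in the open disk of radius $w/2$ about that corner. These open disks are disjoint and lie in the box, so the network has length at least $800w$ there. Delete its part in the open box. Add the boundary of the box, double alternate arcs between the odd vertices, and attach the ring centers by doubled segments. The additions cost at most $8K+8K=656w$. The result is a network that serves $\DD_0$, since a disk centered outside the box that was served inside must meet its boundary. Hence
\[
 B_Q(\DD_{1600})-B_Q(\DD_0)\ge144w .
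\]
One of the $1600$ insertions thus costs at least $0.09w\ge9M+9$. Inserting the center of that disk costs at least as much. The box is therefore good in at least one of $\DD_0,\dots,\DD_{1599}$. Since the events $E_l$ are disjoint,
\[
 \Pp(\text{good})\ge\sum_{l<1600}\Pp(E_l)\,\Pp(\text{good}\mid E_l)\ge(2e)^{-K^2}.
\]

Finally, interpolate with $\mu_\tau=\tau\mu+(1-\tau)\mu'$. Conditional on the number of disks, the mean of $B_Q$ is a polynomial in $\tau$. Differentiating and averaging over the Poisson count gives
\[
 \frac{\mathrm d}{\mathrm d\tau}\mathcal B_{jK}(\mu_\tau)
 =\E_\tau\int\phi\dd(\mu-\mu')
 \ge\pi(j-2)^2(2e)^{-K^2}\int g_M\dd(\mu-\mu'),
\]
where the inequality uses \eqref{eq:strong}. The interchange is justified because $B_Q$ is at most $jK$ times the number of disks. Integrate over $\tau$, divide by $(jK)^2$, and let $j\to\infty$. This proves the proposition with $\kappa_M=\pi K^{-2}(2e)^{-K^2}$.\qed

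\subsection{Proof of Theorem~\ref*{thm:principle}}
We use the following form of Strassen's theorem~\cite[Theorem~11]{Strassen}. Let $P$ and $P'$ be laws on Polish spaces, let $\mathcal C$ be a closed subset of their product, and let $e\ge0$. There is a coupling that gives $\mathcal C$ mass at least $1-e$ if, for every compact $\mathcal G$,
\begin{equation}\label{eq:hall}
 P(\mathcal G)\le P'\{y:(x,y)\in\mathcal C\text{ for some }x\in\mathcal G\}+e .
\end{equation}
Our first space is the compact space of nonempty compact connected subsets of $\Omega$, with the Hausdorff metric. The second is $\Omega\times[0,\infty)$, and $\mathcal C=\{(A,(x,r)):\dist(x,A)\le r\}$.

We replace the demands in the order $i=n,n-1,\dots,1$. At step $i$, let
\[
 \omega=\bigl(W,\ (X_j,R_j)_{j<i},\ (X_j',R_j')_{j>i}\bigr).
\]
The induction hypothesis is that the components of $\omega$, together with $X_i$ and $R_i$, are independent. Let $P_\omega$ be the conditional law of $A_i$ given $\omega$. In case (a), it is carried by the closed family of crossing sets. In case (b), it is carried by the closed family of sets containing a point determined by $\omega$.

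Let $\mathcal G$ be a nonempty compact subset of the relevant family, and let $U$ be the union of its members. The set $U$ is compact. It is a union of crossing sets in case (a) and is connected in case (b). If $A_i\in\mathcal G$, then $\dist(X_i,U)\le R_i$. Proposition~\ref{prop:area}(b) therefore gives
\[
 P_\omega(\mathcal G)\le1-\int F_U\dd\mu_i\le1-\int F_U\dd\mu_i'+e,
\]
with $e=0$ in case (a) and $e=\pi(\Var\mu_i-\Var\mu_i')$ in case (b). This is \eqref{eq:hall} for the law $P'$ of a uniform address and an independent radius with law $\mu_i'$.

The coupling can be chosen measurably in $\omega$. Indeed, the laws with second marginal $P'$ and mass at least $1-e$ on $\mathcal C$ form a compact metrizable set. The first-marginal map is continuous on this set, so it has a Borel right inverse on its image. Draw $(X_i',R_i')$ from the chosen coupling conditional on $A_i$. Its law given $\omega$ is $P'$, which preserves the induction hypothesis. It satisfies $\dist(X_i',A_i)\le R_i'$ with probability at least $1-e$. Later steps change neither this pair nor $A_i$, so (a) and (b) follow.

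For the converse, fix $0<a\le1$. Let $A_1=[0,1]\times[0,1-a]$ if this rectangle is within $R_1$ of $X_1$, and let $A_1=\Omega$ otherwise. The rectangle is chosen with probability $1-a+\E\min\{R_1,a\}$. The new demand reaches it with probability $1-a+\E\min\{R_1',a\}$. Hence $\E\min\{R_1,a\}\le\E\min\{R_1',a\}$ for all $a$. For laws with equal means, these inequalities characterize the convex order.\qed

\subsection{Proof of Theorem~\ref*{thm:tour}}
By \eqref{eq:depoisson} and the comparison between tours and networks, $|L(\rr)-\sqrt n\,\Lambda(\mu_\rr)|\le C$. Part (a) follows from Proposition~\ref{prop:strict} with any $M$ at least the mean of $\mu_\rr$. In part (b), both empirical laws are supported on $[0,M]$, where $g_M(s)=s^2$. The same proposition then gives the stated gap.

For (c), set $\psi(u)=\Lambda(\delta_u)$. It is nonincreasing, and $\psi(0)=\beta$. Shrinking all radii by $a$ requires at most one doubled segment of length $a$ per disk, so $\psi$ is $2$-Lipschitz. Parallel lines at spacing $2u$ give $\psi(u)\le1/(2u)$. For the reverse bound, fix $b>0$ and let $n\to\infty$. The addresses become dense, so the tube bound gives $\liminf_nL(b,\dots,b)\ge(1-\pi b^2)/(2b)$. By the bounded error and the monotonicity of $\psi$,
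\[
 \liminf_{u\to\infty}u\psi(u)\ge\frac{1-\pi b^2}{2}-Cb .
\]
Letting $b\to0$ proves that $u\psi(u)\to1/2$. Positivity follows from monotonicity.\qed

\subsection{Proof of Theorem~\ref*{thm:dynamic}}
For (a), the new policy simulates the original one. It uses the real arrival times and service durations, but fictitious addresses and radii, which it generates only when a batch is chosen. At that moment, the real data of the batch have not been used and are independent of the history. Apply Theorem~\ref{thm:principle}(a) with $W$ equal to this history. Let $A_i$ be the part of the original policy's route up to its service point for demand $i$.

The theorem supplies a joint law of the real data, the fictitious data, and the route. The new policy observes the real data and draws the rest from their conditional law. The simulation then has exactly the law of the original system. The vehicle drives the simulated route and serves each demand at the first point in its real disk. Every demand is reached after no more travel than in the simulation, so the $j$th completion occurs no later. Both vehicles finish the assignment at the same time and place. Repeating the construction gives $N'(t)\le N(t)$ for all $t$.

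For (b), number the demands by their arrival times $a_i$. Let $W$ contain these times, the service durations, and the policy's randomization. Let $A_i$ be the vehicle's path from time $a_i$ until it serves demand $i$. This set contains the vehicle's position at time $a_i$, which is determined by $W$ and the earlier demands. Thus Theorem~\ref{thm:principle}(b) applies, and Theorem~\ref{thm:principle}(a) applies if the policy is crossing. The informed carrier draws the original system from its conditional law given the real data. It turns away the demands whose disks miss their sets $A_i$.

It remains to schedule the services. Parametrize the original trajectory by a clock $\theta(t)$ that stops during service. Let $\theta_i$ be its reading when demand $i$ is served. For an accepted demand, choose a reading $\theta_i'\in[\theta(a_i),\theta_i]$ at which the vehicle is in the real disk. For a rejected demand, keep a dummy service at $\theta_i'=\theta_i$. Follow the same trajectory and serve in the order of the $\theta_i'$, breaking ties by the original order.

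Every service that began before $a_i$ in the original system precedes demand $i$ in the new one. Since also $\theta_i'\ge\theta(a_i)$, no demand is served before it arrives. The $j$th completion time is the $j$th smallest reading plus $S_1+\dots+S_j$, so it is no later than before. Summing the completion times, subtracting the arrival times, and dropping the dummy terms proves (b).\qed

\subsection{Proof of Theorem~\ref*{thm:heavy}}
Write $\eps=1-\rho$. District $d$ has density $f_d$ and probability $p_d=f_d/k_0^2$.

Theorem~\ref{thm:tour}(c) gives $\psi(u)\asymp1/(1+u)$ and $\psi(u)\ge\beta-2u$. For each $\delta>0$, it also gives $\psi(u)\ge(1-\delta)/(2u+C_\delta)$ for some $C_\delta>0$. These lower bounds are convex. Hence $\check\psi$ is continuous and decreasing, with $\check\psi(0)=\beta$, $\check\psi(u)\asymp1/(1+u)$, and $u\check\psi(u)\to1/2$. In particular, \eqref{eq:nstar} has a unique solution.

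Put $u_*=b\sqrt{n_*}$, and let $\alpha-\gamma u$ be a supporting line of $\check\psi$ at $u_*$. Then
\begin{equation}\label{eq:line}
 \psi(u)+\gamma u\ge\alpha\quad\text{for all }u\ge0,
 \qquad \sigma:=\frac{\eps}{\lambda}+\gamma b=\frac{\alpha}{\sqrt{n_*}} .
\end{equation}
Evaluating the line at $u_*$ and $u_*/2$ gives $\check\psi(u_*)\le\alpha\le2\check\psi(u_*/2)$, so $\alpha\asymp1/(1+u_*)$. Evaluating it at a large constant multiple of $1+u_*$ gives $\gamma\ge c/(1+u_*)^2$. By \eqref{eq:nstar}, $\eps\sqrt{n_*}(1+b\sqrt{n_*})\asymp1$, so $n_*\to\infty$. It follows that
\begin{equation}\label{eq:orders}
 \gamma\ge c\alpha^2,\qquad
 \frac{\sigma}{\alpha^2}\asymp\frac1{\eps n_*}\asymp n_*^{-1/2}+b\longrightarrow0 .
\end{equation}

\subsubsection{The lower bound in part (a)}
Take a zone policy with $T<\infty$. There are horizons $t\to\infty$ along which $\E N(t)$ is bounded. For a quantity $y_i$ attached to each demand, define
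\[
 \avg y=\lim\frac1{\lambda t}\,\E\sum_{i\text{ assigned by }t}y_i,
\]
passing to a subsequence on which the finitely many averages below converge. All but at most $N(t)$ arrivals are assigned by time $t$. Thus $\avg{f^{-1/3}}=G$ and $\avg{1/f}=1$.

The expected number of completions is $\lambda t-O(1)$. The largest centered partial sum of service durations, up to the number of arrivals, has mean $O(\sqrt t)$. Expected service time is therefore $\rho t-o(t)$, and expected travel is at most $\eps t+o(t)$.

For a batch, let $\Sigma$ be the sum of its radii. Let $H$ be the length of a shortest path from the vehicle's position that meets all its disks. The batch in progress at time $t$ has $\E H=O(\sqrt t)$, and for each completed batch the vehicle traveled at least $H$. The budget and \eqref{eq:line} give
\begin{equation}\label{eq:resource}
 \limsup\frac1{\lambda t}\,\E\sum_{\text{batches assigned by }t}(H+\gamma\Sigma)\le\sigma .
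\end{equation}

A \emph{group} consists of the demands of one batch in one zone. For demand $i$, let $m_i$ be $k^2$ times the size of its group, and let $\bar r_i$ be the mean radius in the group. Condition on the information available when a batch and its radii are chosen. Its addresses are then independent and uniform in their zones. Consider a group of $n$ demands, with $m=k^2n$ and mean radius $\bar r$. Let $\mu$ be the empirical law of its radii multiplied by $\sqrt m$. Rescaling \eqref{eq:depoisson} gives
\begin{equation}\label{eq:group}
 \E B_{\rm zone}\ge\frac n{\sqrt m}\,\Lambda(\mu)-\frac Ck .
\end{equation}
By Proposition~\ref{prop:strict} and \eqref{eq:line}, $\Lambda(\mu)\ge\psi(\sqrt m\,\bar r)\ge\alpha-\gamma\sqrt m\,\bar r$. Joining the ends of a path to $\partial\Omega$ costs at most one and produces a network. Summing over zones with \eqref{eq:subadd}, we obtain
\begin{equation}\label{eq:batch}
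 \E H+\gamma\Sigma\ge\alpha Y-C_1k,\qquad Y=\sum_{i\in\text{batch}}m_i^{-1/2}.
\end{equation}

Fix $0<\delta<1/2$. Call a batch \emph{large} if $\delta\alpha Y\ge C_1k$, and let $\mathbf 1_{\mathcal L}$ indicate that a demand belongs to a large batch. By \eqref{eq:resource} and \eqref{eq:batch},
\begin{equation}\label{eq:travel}
 \avg{\mathbf 1_{\mathcal L}\,m^{-1/2}}\le\frac1{(1-\delta)\sqrt{n_*}} .
\end{equation}

We next show that few demands belong to the other batches. Such a batch has size $n\le(kY)^2\le C_{k,\delta}/\alpha^2$. If one of its radii is at most $1/(8k)$, then $\E H\ge1/(8k)$, because the expected horizontal distance to that address is at least $1/(4k)$. Otherwise, $\gamma\Sigma\ge\gamma n/(8k)$. In either case, $\E H+\gamma\Sigma\ge c_{k,\delta}\,\alpha^2n$. Equations \eqref{eq:orders} and \eqref{eq:resource} now give $\avg{\mathbf 1_{\mathcal L}}=1-o(1)$.

Large groups require waiting. Zone $z$ has arrival rate $\lambda_z=\lambda f_z/k^2$ and backlog $N_z$. Count the pairs of demands in this zone in which the second arrives while the first is outstanding. The expected number of such pairs by time $t$ is $\lambda_z\int_0^t\E N_z(s)\dd s$. A group of size $n$ supplies $n(n-1)/2$ of them. Dividing by $\lambda_z$ and summing over zones yields
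\begin{equation}\label{eq:pairs}
 \avg{m/f}\le2\lambda T+k^2 .
\end{equation}
By H\"older's inequality,
\begin{equation}\label{eq:holder}
 (G-o(1))^3=\avg{\mathbf 1_{\mathcal L}f^{-1/3}}^3
 \le\avg{m/f}\,\avg{\mathbf 1_{\mathcal L}\,m^{-1/2}}^2 .
\end{equation}
Combining \eqref{eq:travel}--\eqref{eq:holder} gives $T\ge((1-\delta)^2-o(1))\,T^\circ$, uniformly over policies. Let $\delta\to0$.

\subsubsection{The upper bound in part (a)}
Fix $\delta>0$. By the definition of the convex minorant, there is a nonnegative variable $\xi$ with mean one and at most two values such that $\E\psi(\xi u_*)\le(1+\delta)\check\psi(u_*)$. Set
\[
 n=(1+\delta)^4n_*,\qquad m_d=nG^2f_d^{2/3},\qquad
 \tau_d=\frac{m_d}{\lambda f_d},\qquad h_d=\frac{k_0^2}{k^2}\,\tau_d .
\]
In district $d$, close the current batch of one zone every $h_d$ time units, taking the zones in cyclic order. Each zone then closes a batch every $\tau_d$ time units. When a batch opens, draw an independent copy of $\xi$ and give all its demands the radius $\xi b f_d^{-1/3}/G$. The overall mean radius is $b$. Serve batches in the order they close, each on a shortest tour from a fixed depot.

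A full batch is Poisson with spatial intensity $m_d$, and its radius times $\sqrt{m_d}$ is at least $\xi u_*$. Put $w_d=p_df_d^{-1/3}/G$, so that $\sum_dw_d=1$. By \eqref{eq:sandwich}, \eqref{eq:scaling}, and \eqref{eq:nstar}, the expected travel for the batch is at most
\[
 k^{-2}\sqrt{m_d}\,(1+\delta)\check\psi(u_*)+C=\frac{h_d\,\eps w_d}{1+\delta}+C .
\]
Its expected service time is $h_d\rho p_d$. The variance of its total duration is $O(n_*)$, by the second-moment assumption and the bound $C\sqrt n$ on tours through $n$ points.

For the analysis, send the batches of district $d$ to a separate queue that works at rate $c_d=\rho p_d+\eps w_d$. These rates sum to one. A workload is the supremum, over intervals ending at the present, of arriving work minus capacity. The real workload is therefore at most the sum of the separate workloads.

Pad the initial batches so that each separate queue has i.i.d.\ input. Its capacity per slot exceeds the mean input by at least $h_d\eps w_d\delta/(1+\delta)-C$. This is of order $\eps n_*$ by \eqref{eq:orders}. Kingman's bound shows that its mean workload just before a closing is $O(1/\eps)=o(n_*)$. At any time, its mean workload is thus at most $c_dh_d+o(n_*)$.

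A demand waits $\tau_d/2$ on average for its batch to close. Its remaining system time is at most the real workload just after that closing. Seen from a typical demand, the other arrivals still form a Poisson process, and the demand itself adds $O(1)$ to the mean workload. Hence
\[
 T\le\sum_d\frac{p_d\tau_d}2+\max_dh_d+o(n_*)
 \le(1+\delta)^4\Bigl(1+\frac{C_f}{k^2}+o(1)\Bigr)T^\circ,
\]
where we used $\sum_dp_d\tau_d=nG^3/\lambda$. Letting $\delta\to0$ sufficiently slowly completes the proof of (a).

\subsubsection{Proof of part (b)}
Here $u_*$ stays in a compact subset of $(0,\infty)$. Thus $\alpha$ is bounded away from zero, $\alpha\le\beta$, and $\gamma\ge\gamma_0>0$. We first strengthen \eqref{eq:line}. For each $\eta>0$, there is $\kappa>0$ such that every law $\mu$ with mean $v$ and mean absolute deviation $e$ satisfies
\begin{equation}\label{eq:dispersion}
 \Lambda(\mu)+\gamma v\ge\alpha+\kappa(e-\eta).
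\end{equation}
To see this, take $M=\max\{1,2\beta/\gamma_0\}$. If $v\ge M$, then $\gamma v-\alpha\ge\gamma_0e/4$, since $e\le2v$. If $v<M$, then
\[
 \int g_M\dd\mu-g_M(v)\ge\int\bigl((v-s)^+\bigr)^2\dd\mu(s)\ge\frac{e^2}4\ge\frac{\eta(e-\eta)}4,
\]
and Proposition~\ref{prop:strict} applies. We may also assume $\kappa\le\gamma_0/4$ and $\kappa\eta\le\alpha/4$.

Use \eqref{eq:dispersion} in \eqref{eq:group} for large batches. For the other batches, use $\gamma\Sigma\ge\kappa\sum_i|r_i-\bar r_i|$. Then \eqref{eq:resource} gives
\begin{equation}\label{eq:refined}
 \bigl((1-\delta)\alpha-\kappa\eta\bigr)\avg{\mathbf 1_{\mathcal L}\,m^{-1/2}}
 +\kappa\avg{|r-\bar r|}\le\frac{\alpha}{\sqrt{n_*}} .
\end{equation}
Since the law of $\xi_1$ is nonconstant, there are $a,p>0$ with $\Pp(|\xi_1-x|<2a)\le1-p$ for every $x$. Fix a small $\zeta>0$, and choose $\eta$ so that $2\eta\le a\zeta^2u_*$ throughout. There are two cases.

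Suppose first that $\avg{|r-\bar r|}\ge2\eta/\sqrt{n_*}$. Then \eqref{eq:refined} improves \eqref{eq:travel} to
\[
 \avg{\mathbf 1_{\mathcal L}\,m^{-1/2}}\le
 \frac{\alpha-2\kappa\eta}{(1-\delta)\alpha-\kappa\eta}\cdot\frac1{\sqrt{n_*}} .
\]
For small $\delta$, the first factor is bounded away from one from below. Equations \eqref{eq:pairs} and \eqref{eq:holder} give $T\ge(1+c-o(1))T^\circ$.

Otherwise, $\avg{|r-\bar r|}\le ab\zeta^2$. Demands with $|r_i-\bar r_i|\ge ab$ then have frequency at most $\zeta^2$. Discard the groups in which they form more than a fraction $\zeta$. This discards demands of frequency at most $\zeta$. In each remaining group of size $n$, at least $(1-\zeta)n$ demands have radii that differ pairwise by less than $2ab$.

Repeat the count leading to \eqref{eq:pairs}, but count only pairs whose radii are this close. In zone $z$, such pairs form at rate at most $(1-p)\lambda_zN_z$. Therefore
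\[
 (1-\zeta)^2\avg{\mathbf 1_{\rm kept}\,m/f}\le2\lambda(1-p)T+k^2 .
\]
Apply \eqref{eq:travel} and H\"older's inequality to the kept demands in large batches. We obtain $(1-p)T\ge(1-O(\zeta+\delta)-o(1))T^\circ$, with an implied constant that depends only on $f$. Taking $\zeta$ and $\delta$ small relative to $p$ proves (b). None of these choices depends on $k$.

\subsubsection{Proof of part (c)}
Now $u_*\to\infty$, so $\psi(u_*)\sim\check\psi(u_*)\sim1/(2u_*)$. This gives the formula for $T^\circ$ and allows $\xi=1$ in the upper bound.

For the lower bound, take any admissible policy with $T<\infty$. Let $b_d$ be the mean radius in district $d$, so that $\sum_dp_db_d\le b$. Choose horizons as before. We may assume that the expected travel per unit time in the interior of district $d$ converges to $\eps_d$, where $\sum_d\eps_d\le\eps$.

For a path $\Gamma$, let $\ell_d(\Gamma)$ be its length in that interior. The points of the district within distance $s$ of $\Gamma$ have area at most $2s(\ell_d(\Gamma)+5)$. To see this, add the boundary of the district and, if necessary, one connecting segment to the part of $\Gamma$ inside it. Apply the tube bound and subtract the area outside the district, which is at least $\pi s^2$.

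Fix $\zeta,K>0$ and put $\Delta=\zeta/(b\eps)$. By sampling paths and rounding to a grid, we find $\exp(O(b^{-2}))$ sets such that every path of length at most $K/b$ is within Hausdorff distance $\zeta b$ of one of them. Consider the arrivals to district $d$ in a fixed interval of length $\Delta$. For each set, count the arrivals whose disks meet it after being enlarged by $\zeta b$. These counts are Poisson with means at most $\lambda p_d\Delta$, and $\Delta\gg b^{-2}$. Chernoff's bound and a union bound show that their largest deviation from the mean has expectation $o(\Delta)$. Thus, simultaneously for all paths $\Gamma$ of length at most $K/b$, the number of these arrivals whose disks meet $\Gamma$ is at most
\begin{equation}\label{eq:cohort}
 \lambda p_d\Delta\cdot2k_0^2(b_d+2\zeta b)\bigl(\ell_d(\Gamma)+5\bigr),
\end{equation}
plus an error with expectation $o(\Delta)$.

An arrival in $(s-j\Delta,s-(j-1)\Delta]$ is outstanding at time $s$ unless its disk meets the vehicle's path $\Gamma$ during $[s-j\Delta,s]$. Averaged over $s$, the mean of $\ell_d(\Gamma)$ is at most $j\Delta\eps_d$. By Markov's inequality, the average probability that $\Gamma$ is longer than $K/b$ is at most $j\zeta/K$. Set
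\[
 x_d=2k_0^2(b_d+2\zeta b)(\eps_d+\zeta\eps)\asymp b\eps .
\]
Summing over the boundedly many $j\le1/(x_d\Delta)$ and using \eqref{eq:cohort} gives
\[
 T\ge\Delta\sum_dp_d\sum_j\Bigl(1-x_dj\Delta-\frac{j\zeta}K-o(1)\Bigr)
 \ge\sum_d\frac{p_d}{2x_d}-\frac{\zeta+C_\zeta/K+o(1)}{b\eps}.
\]
Since $\sum_d(p_d^2/k_0^2)^{1/3}=G$, H\"older's inequality yields
\[
 \sum_d\frac{p_d}{2x_d}
 \ge\frac{G^3}{4\sum_dp_d(b_d+2\zeta b)\,\sum_d(\eps_d+\zeta\eps)}
 \ge\frac{G^3}{4b\eps(1+2\zeta)(1+k_0^2\zeta)} .
\]
Take the heavy-traffic limit, then let $K\to\infty$ and $\zeta\to0$.\qed

\section{Conclusion}\label{sec:conclusion}

When radii are set independently of uniform addresses, a budget of walking distance is best spread evenly over the customers on a tour, up to a bounded amount of travel. The reason is that routes are connected. The area they reach has diminishing returns in the radius, even after the planner has optimized over them. This distinguishes routing from matching, and it explains why the comparison extends to objectives other than length. In heavy traffic with zone policies, it leads to a simple rule: use one radius per batch, and scale its mean with the inverse cube root of demand density.

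Two questions remain. First, Proposition~\ref{prop:strict} compares radii mixed within a tour, and it does not imply that $\psi$ is convex. Convexity would remove the second radius from Theorem~\ref{thm:heavy}(a). Second, an online dispatcher can use exact addresses to postpone demands that fit poorly into the current route. Theorem~\ref{thm:dynamic}(b) reproduces such decisions only with advance notice, and Theorem~\ref{thm:heavy}(c) controls them only when $b\gg1-\rho$. We have not shown that uniform radii are optimal for such a dispatcher when $b=O(1-\rho)$, and we do not claim that $T^\circ$ is its optimal system time in that regime.

\begin{thebibliography}{99}\small
\bibitem{ASY} T. Ameen, F. Sentenac, and S. H. Yu. A uniformity principle for spatial matching. arXiv:2601.13426, 2026.
\bibitem{AY} T. Ameen and S. H. Yu. Distance flexibility in spatial matching: the value of concentration. arXiv:2609.36361, 2026.
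\bibitem{BHH} J. Beardwood, J. H. Halton, and J. M. Hammersley. The shortest path through many points. \emph{Proc. Cambridge Philos. Soc.}, 55:299--327, 1959.
\bibitem{BvR91} D. J. Bertsimas and G. van Ryzin. A stochastic and dynamic vehicle routing problem in the Euclidean plane. \emph{Oper. Res.}, 39:601--615, 1991.
\bibitem{BvR93} D. J. Bertsimas and G. van Ryzin. Stochastic and dynamic vehicle routing with general demand and interarrival time distributions. \emph{Adv. Appl. Probab.}, 25:947--978, 1993.
\bibitem{Blackwell} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.}, 24:265--272, 1953.
\bibitem{CCY} G. P. Cachon, B. Cetin, and S. H. Yu. Service location flexibility in dynamic vehicle routing. arXiv:2611.31596, 2026.
\bibitem{Carlsson} J. G. Carlsson, M. Behroozi, R. Devulapalli, and X. Meng. Household-level economies of scale in transportation. \emph{Oper. Res.}, 64:1372--1387, 2016.
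\bibitem{Fan} W. Fan. Asymptotic scaling of planar covering routes. arXiv:2612.20384, 2026.
\bibitem{Few} L. Few. The shortest path and the shortest road through $n$ points. \emph{Mathematika}, 2:141--144, 1955.
\bibitem{Fiala} F. Fiala. Le probl\`eme des isop\'erim\`etres sur les surfaces ouvertes \`a courbure positive. \emph{Comment. Math. Helv.}, 13:293--346, 1941.
\bibitem{FM} M. Fradelizi and A. Marsiglietti. On the analogue of the concavity of entropy power in the Brunn--Minkowski theory. \emph{Adv. Appl. Math.}, 57:1--20, 2014. Numbering follows arXiv:1302.6093.
\bibitem{Kingman} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem{MT} S. J. N. Mosconi and P. Tilli. $\Gamma$-convergence for the irrigation problem. \emph{J. Convex Anal.}, 12:145--158, 2005.
\bibitem{PFB} M. Pavone, E. Frazzoli, and F. Bullo. Adaptive and distributed algorithms for vehicle routing in a stochastic and dynamic environment. \emph{IEEE Trans. Automat. Control}, 56:1259--1274, 2011.
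\bibitem{RY} C. Redmond and J. E. Yukich. Limit theorems and rates of convergence for Euclidean functionals. \emph{Ann. Appl. Probab.}, 4:1057--1073, 1994.
\bibitem{Rhee} W. T. Rhee. Boundary effects in the traveling salesperson problem. \emph{Oper. Res. Lett.}, 16:19--25, 1994.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem{Nagy} B. Sz.-Nagy. \"Uber Parallelmengen nichtkonvexer ebener Bereiche. \emph{Acta Sci. Math. (Szeged)}, 20:36--47, 1959.
\end{thebibliography}

\end{document}
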